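\documentclass[aps,prx,twocolumn]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[2]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}
\newcommand{\ip}[2]{\langle\!\langle #1|#2\rangle\!\rangle}
\newcommand{\ev}[1]{\big\langle\, #1\,\big\rangle}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{How far depolarisation noise protects real-amplitude quantum classifiers\\ against black-box adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Depolarisation noise has been proposed as a defence for quantum classifiers, yet it leaves every predicted label unchanged and so removes no adversarial example. In what sense can it protect, and by how much? We show that it makes adversarial examples harder to prepare. We study ancilla-free real circuits in dimension $D$ with $K$ classes of equal rank, noise strength $0<p<1$, and a real pure test state with noiseless score margin $\xi$. The adversary knows the classifier up to a rotation that fixes the test state. It may make $q$ adaptive, entangled queries, each returning one measurement outcome. For fixed $K$, $p$ and $\xi$, and $q=o(D)$ above a constant, the trace distance it needs to change the label tends to exactly $\xi/(\xi+1-p)$. This exceeds $\xi/(\xi+1)$, which no certificate against unrestricted adversaries can pass. For two classes, the latter distance is reached with one query in the absence of noise, but needs $\Omega(D)$ queries at any fixed $p>0$. For two classes we also find the required distance, up to universal constants, for all $q$, $p$ and $\xi$. The exact value follows from a theorem on all differentially private classifiers, whatever their noise. Averaged over the hidden rotation, and at a fixed privacy level, $o(D)$ queries produce nothing beyond mixtures of the test state and the states that single queries can steer.
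\end{abstract}
\maketitle

\section{Introduction}
Quantum classifiers can be misled by small perturbations of their inputs~\cite{liuwittek}, and near-term devices are unavoidably noisy. Du, Hsieh, Liu, Tao and Liu~\cite{du} proposed using the second problem against the first. They showed that depolarisation noise makes a classifier differentially private~\cite{zhou}, and, following a classical argument~\cite{lecuyer}, they turned this privacy into a robustness certificate. Later work gave optimal certificates based on hypothesis testing~\cite{weber}, computed the exact robustness radius~\cite{guan21}, and treated other noise channels~\cite{huang,winderl}.

For depolarisation noise, however, all certificates of this kind meet the same ceiling. Lemma~1 of Ref.~\cite{du} says that this noise never changes a predicted label. The nearest adversarial example is therefore as close with the noise as it is without it. Does the noise then give any protection?

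An adversarial example does harm only if someone can prepare it. Classically, this motivates the study of adversaries that must learn about the classifier through queries~\cite{gluch}. When the classifier accepts quantum data, such an adversary can also submit half of an entangled state and keep the other half. We will see that one such query suffices to attack a noiseless real binary classifier, because the retained half collapses onto the class that was reported.

Noise makes the reported class unreliable. One would normally respond by asking again, but the submitted system has been consumed and the retained one cannot be copied. We prove that no other strategy repairs the damage until the number of queries is comparable to the dimension, which is exponential in the number of qubits. For real circuits known up to a rotation, this gives a robustness radius that grows with the noise and passes the ceiling above. Matching attacks show that the radius cannot be improved.

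We first define the classifiers and the adversaries. We then show how differential privacy restricts the states that an adversary can prepare, and deduce the exact radius. Finally we treat binary classifiers with any number of queries and compare with earlier results.

\section{Background}
We recall the classification model of Ref.~\cite{du}, define black-box adversaries, and state the consequence of differential privacy that we need.

\subsection{Classification task}
A $K$-class quantum classifier, including its noise, is a POVM $\{E_k\}_{k=0}^{K-1}$ on $\mathbb C^D$ with nonzero elements. The score of class $k$ on a state $\rho$ is $\Tr(E_k\rho)$, and the label is the class with the highest score.

\begin{definition}[Depolarised real classifier]\label{def:real}
Let $\Pi_0,\dots,\Pi_{K-1}$ be real orthogonal projectors of rank $D/K$ that sum to the identity, with $K\geq2$. For $0\leq p<1$, the \emph{depolarised real classifier} is
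\begin{equation}
E_k=\lambda\Pi_k+\frac pK I,\qquad \lambda\equiv1-p.
\end{equation}
\end{definition}
This is the noisy circuit of Ref.~\cite{du} with real gates and no ancilla. Depolarisation channels of strengths $p_i$, placed anywhere in that circuit, give $\lambda=\prod_i(1-p_i)$.

The test state is $\sigma=\ket\psi\bra\psi$ with $\psi$ real, as in the amplitude encoding of real data. Its label is $C$, and its noiseless margin is
\begin{equation}
\xi\equiv\Tr(\Pi_C\sigma)-\max_{k\neq C}\Tr(\Pi_k\sigma)>0 .
\end{equation}

\subsection{Adversarial examples}
Perturbations are measured in the trace distance $\tau(\sigma,\rho)=\|\sigma-\rho\|_1/2$. A state $\rho$, possibly mixed, is \emph{adversarial} if some class $k\neq C$ scores at least as high as $C$ on it. The \emph{white-box radius} $\tau_{\rm w}$ is the distance from $\sigma$ to the nearest adversarial state. For a depolarised real classifier it does not depend on $p$, and
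\begin{equation}\label{eq:white}
\frac\xi2\leq\tau_{\rm w}\leq\frac{\xi}{\xi+1}.
\end{equation}
The left side holds because $\|\Pi_C-\Pi_k\|=1$. For the right side, mix $\sigma$ with a state in the range of the runner-up projector.

To describe what the adversary does not know, fix a real subspace $\mathcal S$ of dimension $m\geq1$. Let $P$ project onto $\mathcal S$, and put $Q=I-P$ and $d=D-m$. Let $\mathcal G\cong SO(d)$ be the group of real rotations that fix every vector of $\mathcal S$. The adversary knows $\mathcal S$ and $\{E_k\}$, but the deployed classifier is
\begin{equation}
E_k^O=OE_kO^T
\end{equation}
for an unknown $O\in\mathcal G$. All these classifiers give the same scores to states supported on $\mathcal S$.

\begin{definition}[Black-box adversary]
In a \emph{query}, the adversary submits a $D$-dimensional system, which may be entangled with its memory. The system is measured with $\{E^O_k\}$, and only the outcome is returned. A \emph{$q$-query adversary} makes at most $q$ adaptive queries and then outputs a $D$-dimensional system. Its memory and operations are noiseless and unrestricted. We write $\rho_O$ for its output density matrix, averaged over all outcomes.
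\end{definition}

\begin{definition}[Black-box radius]
Take $\mathcal S=\operatorname{span}\{\psi\}$. The \emph{black-box radius} $\tau_q$ is the infimum of those $\tau_D$ for which some $q$-query adversary achieves the following for every $O\in\mathcal G$: the state $\rho_O$ is adversarial for $\{E_k^O\}$, and $\tau(\sigma,\rho_O)\leq\tau_D$.
\end{definition}
Thus $q$ counts the queries spent on each copy of the adversarial state, and $\tau_q\geq\tau_{\rm w}$. Theorem~\ref{thm:fin} below also covers adversaries that correlate their copies or succeed for only some rotations.

\subsection{Differential privacy}
\begin{definition}[Quantum differential privacy~\cite{zhou}]
A classifier is \emph{$\epsilon$-differentially private at distance $\tau_0\in(0,1]$} if $\Tr(E_k\rho)\leq e^\epsilon\Tr(E_k\rho')$ for all $k$ whenever $\tau(\rho,\rho')\leq\tau_0$.
\end{definition}
We say that a classifier is \emph{$\kappa$-private} if the largest eigenvalue of each $E_k$ is at most $\kappa$ times its smallest. Differential privacy implies this with $\kappa=1+(e^\epsilon-1)/\tau_0$~\cite{guan23}. To see this, take $\rho'$ to be a lowest eigenvector of $E_k$, and form $\rho$ by mixing in a highest one with weight $\tau_0$. For $p>0$, the classifier of Definition~\ref{def:real} is $\kappa$-private with
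\begin{equation}\label{eq:kappa}
\kappa=1+K\lambda/p .
\end{equation}

\section{Improving black-box robustness by adding noise}
We proceed in three steps. We first give a simple attack. We then show that privacy confines every adversary with few queries to attacks of this kind. Finally we convert this into robustness bounds.

The attack uses the familiar fact that measuring half of an entangled state steers the other half~\cite{hjw}.

\begin{prop}[Steering attack]\label{prop:steer}
For a depolarised real classifier, $\tau_q\leq\xi/(\xi+\lambda)$ whenever
\begin{equation}
1-(1-1/K)^q\geq\xi/(\xi+\lambda).
\end{equation}
This condition holds if $q\geq K\ln(1+\xi/\lambda)$. It holds with $q=1$ if $K=2$ and $\xi\leq\lambda$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:steer}]
Let $k$ be the runner-up class of $\sigma$. In each query, submit half of a fresh state $D^{-1/2}\sum_i\ket i\ket i$. The answer is $k$ with probability $1/K$. The retained half is then in the state $(K/D)(E_k^O)^T=(K/D)E^O_k$, on which the noiseless score of $k$ exceeds that of $C$ by $\lambda$. By the hypothesis, the adversary can use a private coin to output such a system with total probability $\theta=\xi/(\xi+\lambda)$, and $\sigma$ otherwise. The output is within $\theta$ of $\sigma$, and the noiseless lead of $C$ over $k$ is $(1-\theta)\xi-\theta\lambda=0$.
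\end{proof}

An adversary with more queries might try to purify the steered states, compare them, or feed them back to the classifier. Our main theorem shows that none of this helps while $q\ll d$.

To state it, draw $O$ from the Haar measure on $\mathcal G$. Let $\bar\rho$ be the state obtained by applying $O^T$ to the adversary's output and averaging over the experiment. Then $\Tr(E_k\bar\rho)$ is the probability that the deployed classifier answers $k$ on that output. The \emph{steered states} are
\begin{equation}
\omega_k\equiv QE_k^TQ/\Tr(QE_k).
\end{equation}
They are what one query leaves behind when the adversary submits half of a maximally entangled state on $\mathcal S^\perp$.

\begin{theorem}[Privacy confines the adversary to steering]\label{thm:main}
Consider any $\kappa$-private classifier, not necessarily real, and any $q$-query adversary. There is a convex combination $\omega$ of the steered states such that
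\begin{equation}
\tau\big(\bar\rho,\;P\bar\rho P+\Tr(Q\bar\rho)\,\omega\big)\leq15\kappa\sqrt{\frac{q+m}{d}} .
\end{equation}
This remains true if the experiment is conditioned on any event of positive probability that is determined by the answers and the adversary's own measurement results.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Invariance under infinitesimal rotations expresses each expectation value in $\bar\rho$ through the entanglement between the output and the individual query systems. Monogamy bounds the total weight of this entanglement. A second use of the invariance shows that it must have the form produced by steering. The full proof is in Appendices~\ref{app:tools} and~\ref{app:main}.
\end{proof}

The theorem makes no assumption about the circuit or the source of the noise. For depolarisation noise, it shows that the steering attack is optimal.

\begin{theorem}[Infinite sampling case]\label{thm:inf}
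Fix $K\geq2$, $0<p<1$ and $0<\xi\leq1$. Consider depolarised real classifiers of dimension $D\to\infty$, with real pure test states of margin $\xi$. For each fixed $\tau_D<\xi/(\xi+\lambda)$, the inequality $\tau_q\leq\tau_D$ requires $q=\Omega(D)$. Hence, if $K\ln(1+\xi/\lambda)\leq q=o(D)$, then
\begin{equation}\label{eq:radius}
\tau_q\longrightarrow\frac{\xi}{\xi+1-p}.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:inf}]
The upper bound is Proposition~\ref{prop:steer}. Appendix~\ref{app:sampling} derives the lower bound from the next theorem.
\end{proof}

In particular, take $K=2$. Without noise, one query reaches the distance $\xi/(\xi+1)$. With any fixed amount of noise, the same distance costs $\Omega(D)$ queries.

In practice the label is the most frequent outcome among $N$ shots, and the adversary may attack these shots jointly.

\begin{theorem}[Finite sampling case]\label{thm:fin}
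Take a depolarised real classifier with $p>0$, let $\mathcal S=\operatorname{span}\{\psi\}$, and let $O$ be Haar random. An adversary makes at most $q$ queries in total. It designates $N$ of them as test shots, each before that system is measured. Suppose that, given $O$ and the outcomes of the earlier test shots, the state of each test system is within $\tau_D$ of $\sigma$. With $\kappa$ as in Eq.~\eqref{eq:kappa}, put
\begin{equation}
g=(1-\tau_D)\xi-\tau_D\lambda-30\kappa\sqrt{\frac{q+1}{D-1}}-\frac{3K}D .
\end{equation}
If $g>0$, then $C$ is the unique most frequent test outcome with probability at least $1-(K-1)\exp(-N\lambda^2g^2/2)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:fin}]
We apply Theorem~\ref{thm:main} to each shot, conditioned on the earlier ones, and use a martingale inequality. See Appendix~\ref{app:sampling}.
\end{proof}

\section{Binary classifiers with any number of queries}
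We now ask how the protection fades as $q$ grows. The next bound has worse constants than Theorem~\ref{thm:main} and does not allow conditioning. In exchange, it remains useful for $q\gg d$ when the noise is strong.

\begin{lemma}\label{lem:allq}
Let $d\geq12$. For any $\kappa$-private classifier and any $q$-query adversary, the unconditioned state $\bar\rho$ and the weight $w=\Tr(Q\bar\rho)$ satisfy
\begin{multline}
\tau\big(\bar\rho,\;P\bar\rho P+wQ/d\big)\\
\leq(\kappa-1)\Big(3w+10\sqrt{w(q+m)/d}\Big).
\end{multline}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:allq}]
Each system is submitted before its answer is known, so the contributions of different queries add in quadrature. See Appendix~\ref{app:allq}.
\end{proof}

The square-root term is matched by a second attack.

\begin{prop}[Interference attack]\label{prop:coh}
Take a depolarised real classifier with $K=2$ and $D\geq14$. Let $q\geq1$ and $x=\xi^2D/(\lambda^2q)$.
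\begin{enumerate}
\item[(a)] If $\xi\leq1/4$ and $x\leq1/10$, then $\tau_q\leq2\xi+2x$.
\item[(b)] For fixed $p$ and fixed $\xi<1$, we have $\tau_q-\tau_{\rm w}\to0$ as $q/D\to\infty$.
\end{enumerate}
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:coh}]
Each query superposes the test state with half of a maximally entangled state. This leaves the memory with a small amplitude along the gradient of the score, and a beam splitter adds the $q$ amplitudes coherently. See Appendix~\ref{app:coh}.
\end{proof}

For two classes and fixed $0<p<1$ and $\xi<1$, the transition therefore occurs at $q$ of order $D$. Well below it the radius is given by Eq.~\eqref{eq:radius}, and well above it the noise gives no gain. The two attacks together are optimal up to constants throughout.

\begin{theorem}[Trade-off between noise, queries and radius]\label{thm:trade}
For every depolarised real classifier with $K=2$, $D\geq14$ and $0\leq p<1$, every real pure test state of margin $\xi>0$, and every $q\geq1$,
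\begin{equation}\label{eq:trade}
\tau_q=\Theta\!\left(\max\left\{\xi,\ \min\left\{1,\ \frac\xi\lambda,\ \frac{\xi^2D}{\lambda^2q}\right\}\right\}\right),
\end{equation}
where the implied constants are universal.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:trade}]
We combine Lemma~\ref{lem:allq} with Propositions~\ref{prop:steer} and~\ref{prop:coh}. See Appendix~\ref{app:trade}.
\end{proof}

When $\xi\leq\lambda$, the noise thus multiplies the radius by a factor of order $1/\lambda$. This gain lasts until $q$ is of order $\xi D/\lambda$. It then decays as $1/q$, and falls to a constant factor when $q$ is of order $\xi D/\lambda^2$. The honest user needs $O(1/(\lambda\xi)^2)$ shots, independently of $D$~\cite{du}.

\section{Comparison to the best known results}
\subsection{Robustness certificates}
The certificates of Refs.~\cite{du,weber,guan21} hold against every nearby state, so for these classifiers they cannot exceed $\tau_{\rm w}$. The radius in Eq.~\eqref{eq:radius} exceeds $\tau_{\rm w}$ for every $p>0$, and approaches $1$ as $p\to1$. The price is that the adversary must have limited knowledge, which cannot be avoided because $\tau_{\rm w}$ is independent of $p$.

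For example, take $K=2$ and $\xi=0.2$. Then $\tau_{\rm w}\approx0.10$, and at $p=0.5$ the privacy certificate of Ref.~\cite{du} is about $0.05$. For large $D$, the radius in Eq.~\eqref{eq:radius} is about $0.29$ at $p=0.5$ and $0.67$ at $p=0.9$.

\subsection{Bounds on the number of queries}
G{\l}uch and Urbanke~\cite{gluch} studied the query complexity of classical adversarial attacks, and they already used rotational symmetry as a source of hardness. For quantum classifiers, the closest work is that of Li, Thapa, Alpcan and Parampalli~\cite{li}. They bound the number of shots needed by gradient-based attacks on classical inputs. Their single-step bound assumes a locally linear loss and no entanglement between circuit executions. Our bounds concern quantum inputs, and they cover every strategy in the query model.

In the same access model as ours, Liu, Ye, Cai and Eisert~\cite{liuye} prove that $\Omega(\sqrt D)$ queries are needed to distinguish a random basis measurement from a random number generator. Our task is to prepare a state, and it is hard only in the presence of noise. Noise is also known to remove the speedup of quantum search~\cite{regev}, and noise on every qubit can remove exponential advantages in learning~\cite{cotler}. Here an exponential gap appears even though the noise merely randomises a classical answer with constant probability.

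This gap depends on entanglement. Suppose that an adversary against a binary classifier submits only states that it can prepare again, unentangled with its memory. By repeating a query $O(q^2/(\lambda\delta)^2)$ times, it estimates the noiseless score with mean error $\delta/q$ and can sample the answer itself. It thereby reproduces any such noiseless $q$-query attack within trace distance $\delta$, at an overhead independent of $D$.

\section{Discussion}
Depolarisation noise does not move the decision boundary, but it limits what an adversary can prepare from queries. For the real circuits considered here, we found this protection exactly when $q=o(D)$ and the other parameters are fixed. For two classes we found it up to constants for all $q$.

The guarantees have limits. They hold for a random or worst-case hidden rotation, and say nothing about a classifier that has been published. A Haar-random rotation has no efficient circuit, and we have not optimised the constants, so the results are asymptotic in nature. Theorems~\ref{thm:inf}--\ref{thm:trade} assume that the adversary holds no labelled examples of other classes. Theorem~\ref{thm:main} does allow such examples, through a larger $\mathcal S$, and the adversary can then use them in its attack.

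Our attacks also use the reality of the circuit, because steering produces $E_k^T$ rather than $E_k$. It would be interesting to find the analogue of Eq.~\eqref{eq:trade} for a hidden complex unitary, and for shallow trained circuits.

\appendix
\section{Monogamy and rotational invariance}\label{app:tools}
Throughout, $d\geq2$ and $\|\cdot\|$ is the operator norm. By adding dummy queries, we assume that there are exactly $q$ of them. We label the submitted systems $1,\dots,q$ and the output system $o$.

\subsection{Monogamy}
For a $D\times D$ matrix $M_t$, define a vector on systems $t$ and $o$ by
\[
\kk{M_t}=d^{-1/2}\sum_{i,j}(M_t)_{ij}\ket i_t\ket j_o .
\]
On a given pair of systems, $\ip LM=\Tr(L^\dagger M)/d$ and $(B\otimes F)\kk M=\kk{BMF^T}$. If $M$ has rank at most $r$, then $\ip MM\leq\|M\|^2r/d$.

The following near-orthogonality is familiar from port-based teleportation~\cite{pbt}.

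\begin{lemma}\label{lem:mono}
Suppose that $\|M_t\|\leq\mu$ for $t=1,\dots,q$. Then
\begin{equation}\label{eq:mono}
\Big\|\sum_t\kk{M_t}\bb{M_t}\Big\|\leq\max_t\ip{M_t}{M_t}+\frac{\mu^2q}d .
\end{equation}
Suppose also that $\|L_t\|,\|L'_t\|\leq\ell$, that all these matrices have rank at most $d$, and that $q\leq d$. Then
\begin{equation}\label{eq:off}
\Big\|\sum_{u\neq t}\kk{L_u}\bb{L'_u}\cdot\kk{M_t}\bb{M_t}\Big\|\leq\frac{2\ell^2\mu^2q}d .
\end{equation}
\end{lemma}
\begin{proof}
Let $V_M$ send $(\chi_t)_t$ to $\sum_t\kk{M_t}\otimes\chi_t$, where $\chi_t$ is a vector on the query systems other than $t$. The operator in Eq.~\eqref{eq:mono} is $V_MV_M^\dagger$, and the diagonal blocks of $V_M^\dagger V_M$ are the scalars $\ip{M_t}{M_t}$.

For $u\neq t$, the block $(u,t)$ of $V_{L'}^\dagger V_M$ carries system $u$ to system $t$ by the matrix $M_tL_u'^\dagger/d$. Hence the off-diagonal part $H$ of $V_{L'}^\dagger V_M$ has norm at most $q\ell\mu/d$. Taking $L'=M$ gives Eq.~\eqref{eq:mono}. The operator in Eq.~\eqref{eq:off} is $V_LHV_M^\dagger$, and Eq.~\eqref{eq:mono} gives $\|V_L\|\leq\sqrt2\ell$ and $\|V_M\|\leq\sqrt2\mu$.
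\end{proof}

\subsection{Rotational invariance}
We describe the adversary in the standard way~\cite{comb}. Fix an answer string $s=(s_1,\dots,s_q)$. Run the adversary with these answers, setting its submitted systems aside unmeasured. This produces a state $\Lambda^0_s$ of systems $1,\dots,q,o$ that does not depend on $O$. In the true experiment, the unnormalised output for the answers $s$ is
\[
\Tr_{1,\dots,q}\big[\Lambda_s^0\,(E^O_{s_1}\otimes\dots\otimes E^O_{s_q}\otimes I)\big].
\]
Restricting to an event in the adversary's own records only replaces $\Lambda_s^0$ by another positive operator independent of $O$.

Apply $O^T$ to the output and average over $O$. This replaces each $E^O_k$ by $E_k$, and replaces $\Lambda^0_s$ by its twirl $\Lambda_s\geq0$, which commutes with every $O^{\otimes(q+1)}$. Put $\mathbf E=E_{s_1}\otimes\dots\otimes E_{s_q}\otimes I$ and define the state
\begin{equation}
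\ev Y\equiv\frac{\Tr(\Lambda_s\mathbf E^{1/2}Y\mathbf E^{1/2})}{\Tr(\Lambda_s\mathbf E)} .
\end{equation}
Its marginal on $o$ is $\bar\rho$, conditioned on $s$.

Let $e_1,\dots,e_d$ be a real orthonormal basis of $\mathcal S^\perp$. Let $J$ range over the generators $e_ie_j^T-e_je_i^T$ with $i<j$. Direct expansion gives
\begin{align}
\sum_JJ^2&=-(d-1)Q,\nonumber\\
\sum_JJFJ&=QF^TQ-\Tr(QF)Q,\label{eq:casimir}\\
\sum_JJ_tJ_o&=d\,\Phi_t-X_t.\nonumber
\end{align}
Here $\Phi_t=\kk Q\bb Q$ and $X_t=\sum_{i,j}e_ie_j^T\otimes e_je_i^T$ act on systems $t$ and $o$, and $\|X_t\|=1$. Since $\Lambda_s$ commutes with $J_o+\sum_uJ_u$, every operator $Y$ satisfies
\begin{equation}\label{eq:inv}
\sum_J\Tr\Big(\Lambda_s\Big[J_o+\sum_uJ_u,\ J_o\mathbf E^{1/2}Y\mathbf E^{1/2}\Big]\Big)=0 .
\end{equation}
This is an identity of Schwinger--Dyson type. We always divide it by $\Tr(\Lambda_s\mathbf E)$.

If $Y$ does not act on system $u$, the term $J_u$ contributes $d\ev{T_uY}$, where
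\begin{equation}\label{eq:T}
T_u=\frac1d\sum_JL_{J,u}J_o,\quad L_{J,u}=E_{s_u}^{-1/2}[J,E_{s_u}]E_{s_u}^{-1/2}.
\end{equation}
Each $L_{J,u}$ is a Hermitian operator on system $u$, so $T_u$ is anti-Hermitian.

Rescaling $E_{s_u}$ does not change $T_u$. Let $E=d\,E_{s_u}/\Tr(QE_{s_u})$. The number $1$ lies between the extreme eigenvalues of $E$, so its spectrum lies in $[1/\kappa,\kappa]$. Define
\[
v_u=E^{1/2}Q,\qquad z_u=(E^{-1/2}-E^{1/2})Q .
\]
These matrices satisfy
\begin{gather}
\ip{v_u}{v_u}=1,\qquad\ip{v_u}{z_u}=0,\nonumber\\
\|v_u\|\leq\sqrt\kappa,\qquad\|z_u\|\leq(\kappa-1)/\sqrt\kappa\leq\sqrt\kappa.\label{eq:vz}
\end{gather}
By Eq.~\eqref{eq:casimir}, $T_u=\Theta_u-\Xi_u$, where
\begin{align}
\Theta_u&=\kk{z_u}\bb{v_u}-\kk{v_u}\bb{z_u},\\
\Xi_u&=E^{-1/2}[X_u,E]E^{-1/2}/d .
\end{align}
Subtracting the midpoint of the spectrum from $E$ inside the commutator shows that $\|\Xi_u\|\leq(\kappa-1)/d$.

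Now take $Y=F$, acting on $o$ alone, in Eq.~\eqref{eq:inv}. Write $T=\sum_uT_u$, $w=\Tr(Q\bar\rho)$ and $R=\bar\rho Q-wQ/d$. The first two lines of Eq.~\eqref{eq:casimir} evaluate the term $J_o$, and we obtain
\begin{equation}\label{eq:first}
\Tr(RF)=\ev{TF}+\frac1d\Tr\big[\bar\rho\,(QF-QF^TQ)\big].
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By convexity, it suffices to treat one answer string, with or without a further event in the adversary's records. Put $h=\kappa\sqrt{(q+m)/d}$. We may assume $h\leq1/15$, since the claim is otherwise trivial. In particular, $q\leq d$ and $d\geq2$.

We first show that the entanglement between the output and system $t$ lies almost entirely along $\kk{v_t}$.

\begin{lemma}\label{lem:rigid}
Suppose that $M_t=M_tQ$, $\|M_t\|\leq\mu$ and $\ip{v_t}{M_t}=0$ for all $t$. Then $Y_t=\kk{M_t}\bb{M_t}$ satisfies
\[
\sum_t\ev{Y_t}\leq11\kappa\mu^2q/d .
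\]
\end{lemma}
\begin{proof}
Take $Y=Y_t$ in Eq.~\eqref{eq:inv}. Each $u\neq t$ contributes $d\ev{T_uY_t}$. Let $E$ be the rescaled POVM element on system $t$, and let $B=E^{1/2}M_t$. The terms $J_o$ and $J_t$ involve
\begin{align*}
&\sum_J\big[J_o+J_t,\ J_o\kk B\bb B\big]\\
&\quad=\big(-(d-1)Q_o+d\,\Phi_t-X_t\big)\kk B\bb B\\
&\qquad-\sum_JJ_o\kk B\bb B(J_o+J_t).
\end{align*}
The hypotheses give $Q_o\kk B=\kk B$ and $\Phi_t\kk B=0$. After multiplying by $E^{-1/2}$ on both sides, the right side becomes $-dY_t+W_t$, where
\begin{align*}
W_t={}&Y_t-E^{-1/2}X_tE^{1/2}Y_t\\
&-\sum_JJ_oY_t\big(J_o+E^{1/2}J_tE^{-1/2}\big).
\end{align*}

To bound the last sum, note that $\sum_Jc_JJ$ has Hilbert--Schmidt norm $\sqrt2\,|c|$. So the map $c\mapsto\sum_Jc_JJ_o\kk{M_t}$ has norm at most $\mu\sqrt{2/d}$. The same map with $E^{-1/2}J_tE^{1/2}$ in place of $J_o$ has norm at most $\mu\sqrt{2\kappa/d}$. Therefore
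\[
\|W_t\|\leq\mu^2(1+\sqrt\kappa)(1+2/d)\leq4\kappa\mu^2 .
\]
Dividing Eq.~\eqref{eq:inv} by $d$ and summing over $t$ gives
\[
\sum_t\ev{Y_t}=\sum_{u\neq t}\ev{(\Theta_u-\Xi_u)Y_t}+\frac1d\sum_t\ev{W_t}.
\]
By Eq.~\eqref{eq:off}, the terms with $\Theta_u$ total at most $4\kappa\mu^2q/d$. For the terms with $\Xi_u$, write
\[
\sum_{u\neq t}\Xi_uY_t=\Big(\sum_u\Xi_u\Big)\Big(\sum_tY_t\Big)-\sum_t\Xi_tY_t .
\]
Since $\|\sum_tY_t\|\leq2\mu^2$ by Eq.~\eqref{eq:mono}, these total at most $3\kappa\mu^2q/d$. The terms with $W_t$ total at most $4\kappa\mu^2q/d$.
\end{proof}

For a family $M=(M_t)$, write $[M]^2=\sum_t\ev{\kk{M_t}\bb{M_t}}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|\sum_t\ev{\kk{L_t}\bb{M_t}}\Big|\leq[L]\,[M].
\end{equation}
By Eq.~\eqref{eq:mono},
\begin{equation}\label{eq:vsum}
\sum_t\kk{v_t}\bb{v_t}\leq(1+h^2)Q_o .
\end{equation}
So the weights $w_t=\ev{\kk{v_t}\bb{v_t}}\geq0$ have sum at most $(1+h^2)w$.

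Fix $F$ on $o$ with $\|F\|\leq1$, and let
\[
\alpha_t\equiv\bb{z_t}F\kk{v_t}=\Tr(QF)/d-\Tr(F\omega_{s_t}).
\]
Then $|\alpha_t|\leq2$. Decompose
\[
F^\dagger\kk{z_t}=\bar\alpha_t\kk{v_t}+\kk{M_t}+\kk{M'_t},
\]
where $\kk{M_t'}=P_oF^\dagger\kk{z_t}$.

Lemma~\ref{lem:rigid} applies to $z$ with $\mu=\sqrt\kappa$, and to $M$ with $\mu=3\sqrt\kappa$. Thus $[z]\leq\sqrt{11}\,h$ and $[M]\leq3\sqrt{11}\,h$. Each $M'_t$ has norm at most $\sqrt\kappa$ and rank at most $m$, so $[M']\leq h$ by Eq.~\eqref{eq:mono}. Equations~\eqref{eq:cs} and~\eqref{eq:vsum} now give
\begin{align*}
\Big|\sum_t\ev{\Theta_tF}+\sum_t\alpha_tw_t\Big|
&\leq\sqrt{1+h^2}\,(4\sqrt{11}+1)h\\
&\leq14.4\,h .
\end{align*}

The remaining terms in Eq.~\eqref{eq:first} total at most $(\kappa q+2)/d\leq2h^2$. Replacing $w_t$ by $w_t'=w_t/(1+h^2)$ costs at most another $2h^2$. Hence the operator
\[
\Omega=\Big(w-\sum_tw_t'\Big)\frac Qd+\sum_tw_t'\,\omega_{s_t}
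\]
satisfies $|\Tr[(\bar\rho Q-\Omega)F]|\leq14.4h+4h^2\leq15h$. As $\Omega$ does not depend on $F$, we have $\|\bar\rho Q-\Omega\|_1\leq15h$.

The coefficients in $\Omega$ are nonnegative, and $Q/d=\sum_k\Tr(QE_k)\,\omega_k/d$. So $\Omega=w\omega$ for a convex combination $\omega$ of the steered states. Finally,
\begin{equation}\label{eq:blocks}
\bar\rho-P\bar\rho P-\Omega=(\bar\rho Q-\Omega)+\big(P(\bar\rho Q-\Omega)\big)^\dagger,
\end{equation}
so the trace distance in the theorem is at most $15h$. \qed

\section{Proofs of Theorems~\ref{thm:inf} and~\ref{thm:fin}}\label{app:sampling}
\emph{Theorem~\ref{thm:fin}.} Here $P=\sigma$ has rank one, and each $E_j$ is real with trace $D/K$. We have $\|E_j-QE_jQ\|_1\leq2$ and $\Tr(PE_j)\leq1$, so $\|\omega_j-(K/D)E_j\|_1\leq3K/D$. Fix $k\neq C$ and let $F=\Pi_C-\Pi_k$. Since $(K/D)\Tr(FE_j)=\lambda(\delta_{jC}-\delta_{jk})$, every steered state satisfies
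\[
\Tr(F\omega_j)\geq-\lambda-3K/D .
\]

Regard the $i$th test system as the output of an adversary that stops at that point. Condition on the earlier test outcomes. The resulting $\bar\rho$ has $w=\Tr(Q\bar\rho)\leq\tau_D$ and $P\bar\rho P=(1-w)\sigma$. Theorem~\ref{thm:main} gives
\[
\Tr(F\bar\rho)\geq(1-w)\xi-w\lambda-\frac{3K}D-30\kappa\sqrt{\frac{q+1}{D-1}}\geq g .
\]

Let $Z_i$ be $1$ if the $i$th test outcome is $C$, $-1$ if it is $k$, and $0$ otherwise. Since $E_C-E_k=\lambda F$, the mean of $Z_i$ given the earlier test outcomes is at least $\lambda g$. As $Z_i$ lies in an interval of length $2$, the Azuma--Hoeffding inequality gives
\[
\Pr\Big(\sum_iZ_i\leq0\Big)\leq\exp(-N\lambda^2g^2/2).
\]
A union bound over $k\neq C$ completes the proof. \qed

\emph{Theorem~\ref{thm:inf}.} Choose $\tau'$ strictly between $\tau_D$ and $\xi/(\xi+\lambda)$, so that $g_0=(1-\tau')\xi-\tau'\lambda>0$. Fix $N$, independent of $D$, with $(K-1)\exp(-N\lambda^2g_0^2/8)<1/2$.

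If $\tau_q\leq\tau_D$, some $q$-query adversary succeeds within distance $\tau'$ for every $O$. Run it $N$ times independently and use its outputs as the test shots. This takes at most $N(q+1)$ queries. For each $O$, some outcome $k\neq C$ is at least as likely as $C$ on every shot. So $C$ is the unique most frequent outcome with probability at most $1/2$.

On the other hand, if $(q+1)/D$ is below a positive constant depending only on $K$, $p$, $\xi$ and $\tau'$, then Theorem~\ref{thm:fin} applies with $g\geq g_0/2$. It gives a probability greater than $1/2$, a contradiction. Thus $q=\Omega(D)$. Together with Proposition~\ref{prop:steer}, this proves Eq.~\eqref{eq:radius}. \qed

\section{Proof of Lemma~\ref{lem:allq}}\label{app:allq}
In this appendix, $\ev\cdot$ also includes the average over the answer string, so Eq.~\eqref{eq:first} holds for the unconditioned $\bar\rho$. Put $\gamma=\kappa-1$ and $\Delta=\sum_tT_t^\dagger T_t$.

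\emph{Diagonal terms.} We have $T_t^\dagger T_t\leq2\Theta_t^\dagger\Theta_t+2\Xi_t^\dagger\Xi_t$, where
\begin{align*}
\Theta_t^\dagger\Theta_t&=\kk{z_t}\bb{z_t}+\ip{z_t}{z_t}\,\kk{v_t}\bb{v_t},\\
\Xi_t^\dagger\Xi_t&\leq\gamma^2Q_o/d^2 .
\end{align*}
By Eq.~\eqref{eq:vz}, both terms in the first line have the form $\kk M\bb M$ with $\|M\|\leq\gamma$. Since $\Tr_o\kk M\bb M=MM^\dagger/d$,
\begin{equation}\label{eq:trdelta}
\|\Tr_o\Delta\|\leq6\gamma^2q/d .
\end{equation}
If $G$ is a contraction on $o$ of rank at most $r$, then Eq.~\eqref{eq:mono} gives
\begin{equation}\label{eq:gdelta}
\|G^\dagger\Delta G\|\leq\gamma^2(4r+5q)/d .
\end{equation}

\emph{Cross terms.} By Eq.~\eqref{eq:T},
\[
T^\dagger T-\Delta=-\frac1{d^2}\sum_{t\neq u}\sum_{J,J'}L_{J,t}L_{J',u}\,(JJ')_o .
\]
This operator is unchanged by the partial transpose on $o$, because $(JJ')^T=J'J$ and the two factors $L$ commute.

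The maps $M\mapsto\Tr(M)I\pm M^T$ are completely positive~\cite{wh}, since their Choi matrices are the identity plus or minus the swap. So the partial transpose of any positive operator $M$ lies between $-\Tr_oM\otimes I$ and $\Tr_oM\otimes I$. Applying this to $T^\dagger T$ and to $\Delta$ gives
\begin{equation}\label{eq:pt}
T^\dagger T\leq\Delta+H\otimes I_o,\quad H\equiv\Tr_o(T^\dagger T+\Delta)\geq0 .
\end{equation}

Next we show that $\ev{L_{J,t}L_{J',u}}=0$ for $t<u$. The marginal of $\Lambda_s$ on systems $1,\dots,j$ depends only on $s_1,\dots,s_{j-1}$, since those systems are submitted before the later answers arrive. We may therefore sum over $s_q,s_{q-1},\dots,s_{u+1}$ in turn, using $\sum_kE_k=I$. The sum over $s_u$ then contains the factor $\sum_k[J',E_k]=0$.

It follows that $\Tr_o(T^\dagger T-\Delta)$ has mean zero. By Eq.~\eqref{eq:trdelta}, $\ev H\leq12\gamma^2q/d$.

\emph{Conclusion.} Since $T=Q_oT$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:pt} give, for any contraction $G$ on $o$,
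\[
|\ev{TG}|^2\leq w\Big(\ev{G^\dagger\Delta G}+12\gamma^2q/d\Big).
\]
Let $\|F\|\leq1$. For $G=FQ$, the operator $G^\dagger\Delta G$ is supported on $Q_o$, so by Eq.~\eqref{eq:gdelta} its mean is at most $\gamma^2w(4+5q/d)$. For $G=FP$, we use Eq.~\eqref{eq:gdelta} with $r=m$. Adding the two bounds,
\begin{align*}
|\ev{TF}|&\leq\gamma\sqrt w\left(\sqrt{4w+\tfrac{17q}d}+\sqrt{\tfrac{4m+17q}d}\right)\\
&\leq\gamma\Big(2w+2\sqrt{17\,w(q+m)/d}\Big).
\end{align*}

The last term of Eq.~\eqref{eq:first} equals $\Tr[(R-(QR)^T)F]/d$, so its modulus is at most $2\|R\|_1/d\leq\|R\|_1/6$. Maximising over $F$ gives
\[
\|R\|_1\leq\gamma\Big(3w+10\sqrt{w(q+m)/d}\Big).
\]
Equation~\eqref{eq:blocks} with $\Omega=wQ/d$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:coh}}\label{app:coh}
Let $k$ be the class other than $C$. Put $A=O(\Pi_C-\Pi_k)O^T$ and $d=D-1$. Write the answers as $s=+1$ for $C$ and $s=-1$ for $k$, so that the POVM elements are $(I+s\lambda A)/2$. A state $\rho$ is adversarial when $\Tr(A\rho)\leq0$.

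Since $A^2=I$ and $\xi<1$, there is a real unit vector $\phi\perp\psi$ with
\[
A\psi=\xi\psi+\sqrt{1-\xi^2}\,\phi,\quad A\phi=\sqrt{1-\xi^2}\,\psi-\xi\phi .
\]
On the complement of the plane spanned by $\psi$ and $\phi$, the operator $A$ is traceless.

\emph{The queries.} Let $e_1,\dots,e_d$ be a real orthonormal basis of $\psi^\perp$. Each query uses a fresh memory with basis $\ket\varnothing,\ket1,\dots,\ket d$. For a parameter $\eta\in(0,1)$, the adversary submits the first half of
\[
\sqrt{1-\eta}\,\ket\psi\ket\varnothing+\sqrt{\eta/d}\sum_i\ket{e_i}\ket i .
\]
On the answer $s$, it multiplies $\ket1,\dots,\ket d$ by $s$ and discards $s$.

The output of the attack will not depend on the choice of the real basis $e_i$, so in the analysis we take $e_1=\phi$. Summing over $s$, each memory is left in the state
\[
(1-\eta)\ket\varnothing\bra\varnothing+\frac a{\sqrt q}\big(\ket1\bra\varnothing+\ket\varnothing\bra1\big)+\nu\sum_i\ket i\bra i ,
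\]
where $\nu=\eta/d$ and $a>0$ is given by
\begin{equation}\label{eq:a}
a^2=\lambda^2(1-\xi^2)\,\eta(1-\eta)\,q/d .
\end{equation}

\emph{The beam splitter.} Regard memory $t$ as $d$ bosonic modes, with annihilation operators $b_{t,i}$, that hold at most one particle. As in the quantum central limit theorem~\cite{cushen}, combine the memories on a balanced beam splitter and keep only the modes
\[
b_i=q^{-1/2}\sum_tb_{t,i}.
\]
There are at most $q$ particles, so this is a finite-dimensional operation.

The memories are independent. Hence the normally ordered moments of the kept modes have the generating function
\begin{equation}\label{eq:gen}
\ev{e^{y\cdot b^\dagger}e^{y'\cdot b}}=(1+Z/q)^q ,
\end{equation}
where $Z=a(y_1+y_1')+\nu\,y\cdot y'$, and $\ev\cdot$ now refers to the state of these modes. In particular $\ev{b_1}=a$, and the particle number $n=\sum_ib_i^\dagger b_i$ has $\ev n\leq a^2+\eta$.

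\emph{Part (a).} We choose $\eta$ so that $a=\xi$. By Eq.~\eqref{eq:a}, the required value of $\eta(1-\eta)$ is at most $16x/15<7/64$. So there is a solution with $\eta\leq1/8$, and it satisfies $\eta\leq2x$.

The adversary measures whether $n\leq1$. If so, it coherently maps the vacuum to $\psi$, and one particle in mode $i$ to $-e_i$. If not, it outputs $\psi$. The state of the modes is invariant under real orthogonal maps of modes $2,\dots,d$. The output therefore has the form
\[
\rho=(1-w)\sigma-c\big(\ket\phi\bra\psi+\ket\psi\bra\phi\big)+\rho_1 .
\]
Here $\rho_1$ is a nonnegative combination of $\ket\phi\bra\phi$ and the projector onto $\{\psi,\phi\}^\perp$, with trace $w\leq\ev n$. The vacuum projector is the normally ordered exponential ${:}e^{-n}{:}$, so
\[
c=\sum_{j\geq0}\frac{(-1)^j}{j!}\ev{{:}n^j{:}\;b_1},
\]
which is real by Eq.~\eqref{eq:gen}. The term $j=0$ equals $a$.

The Taylor coefficients of $(1+Z/q)^q$ in $y$ and $y'$ are nonnegative and at most those of $e^Z$. Moreover, $e^Z=\mathbb E\,e^{y\cdot\bar\zeta+y'\cdot\zeta}$, where $\zeta$ is a circular complex Gaussian vector with mean $(a,0,\dots,0)$ and covariance $\nu I$. Hence
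\begin{align*}
|c-a|&\leq\mathbb E\big[(e^{|\zeta|^2}-1)\zeta_1\big]\\
&=a\big[(1-\nu)^{-d-1}e^{a^2/(1-\nu)}-1\big]\leq a/4 .
\end{align*}
In the last step we used $((d+1)\nu+a^2)/(1-\nu)\leq1/5$, which follows from $d\geq12$, $\eta\leq1/8$ and $a\leq1/4$.

Thus $3\xi/4\leq c\leq5\xi/4$, and
\begin{align*}
\Tr(A\rho)&\leq\xi-2c\sqrt{1-\xi^2}<0,\\
\tau(\sigma,\rho)&\leq w+c\leq\xi^2+\eta+\tfrac54\xi\leq2\xi+2x .
\end{align*}

\emph{Part (b).} A nearest adversarial state can be chosen on the plane of $\psi$ and $\phi$. Indeed, consider the channel that tests whether the state lies in this plane and, if it does not, measures $A$ and prepares the eigenvector in the plane with the same eigenvalue. It fixes $\sigma$, preserves $\Tr(A\rho)$ and does not increase trace distances. The coordinates of this nearest state in the basis $\psi,\phi$ can be taken to depend only on $\xi$.

Mix in weight $\delta>0$ of the $-1$ eigenvector in the plane. The result is within $\tau_{\rm w}+\delta$ of $\sigma$, and it stays adversarial under errors of trace distance $\delta/2$. It therefore suffices to prepare any given unit vector $\alpha\psi+\beta\phi$ with vanishing error.

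Split the queries into $r$ equal batches, for a fixed $r$. In each batch choose $\eta\leq1/2$ so that $a=1$. This is possible for large $q/D$, and $\eta\to0$ as $q/D\to\infty$. We have
\[
\sum_i\ev{(b_i-\delta_{i1})^\dagger(b_i-\delta_{i1})}=\ev n-1\leq\eta .
\]
So the kept modes have fidelity at least $1-\eta$ with the coherent state of unit amplitude in mode $1$, and are within trace distance $\sqrt\eta$ of it.

Apply the filter that maps the vacuum to $\alpha\psi$, maps one particle in mode $i$ to $\beta e_i$, and annihilates states with $n\geq2$. It is a contraction. On the coherent state it succeeds with probability $1/e$ and yields exactly $\alpha\psi+\beta\phi$. Output the first success, or $\psi$ if there is none. The error is at most $r\sqrt\eta+(1-1/e)^r$. Letting $q/D\to\infty$ and then $r\to\infty$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:trade}}\label{app:trade}
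Let $x=\xi^2D/(\lambda^2q)$ and $f=\min\{1,\xi/\lambda,x\}$.

\emph{Upper bound.} The maximally mixed state is adversarial, so $\tau_q\leq1$. Proposition~\ref{prop:steer} gives $\tau_q\leq\xi/\lambda$ when $\xi\leq\lambda$, and this inequality is trivial otherwise. Proposition~\ref{prop:coh}(a) gives $\tau_q\leq10\max\{\xi,x\}$ when its hypotheses hold, and this too is trivial otherwise. Hence $\tau_q\leq10\max\{\xi,f\}$.

\emph{Lower bound.} Equation~\eqref{eq:white} gives $\tau_q\geq\xi/2$. If $\lambda>1/2$, then $f\leq2\xi$ and we are done. So let $\lambda\leq1/2$, which gives $\kappa-1=2\lambda/p\leq4\lambda$.

Suppose that an adversary succeeds for every $O$ within distance $\tau_D\leq1/2$. Let $F=\Pi_C-\Pi_k$, where $k$ is the other class. Averaging over $O$ gives $\Tr(F\bar\rho)\leq0$ and $w=\Tr(Q\bar\rho)\leq\tau_D$. Since $\Tr(QF)=-\xi$,
\[
\Tr\big[F(P\bar\rho P+wQ/d)\big]=\xi(1-w-w/d)\geq\xi/3 .
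\]
Using $(q+1)/d\leq4q/D$, Lemma~\ref{lem:allq} yields
\[
\xi/3\leq24\lambda\tau_D+160\lambda\sqrt{\tau_Dq/D}.
\]
One of the two terms is at least $\xi/6$. So either $\tau_D\geq\xi/(144\lambda)$ or $\tau_D\geq x/960^2$. In all cases, $\tau_q\geq10^{-6}\max\{\xi,f\}$. \qed

\end{document}
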